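# Finite-time stabilization of linear stochastic systems by continuous time-invariant feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when a linear Itô system can be made stochastically finite-time stable by a continuous time-invariant state feedback. The system is driven by one Brownian motion, and both the state and the input may enter the diffusion. If the state dimension is at least five, or there are at least two independent inputs, such a feedback is shown to exist if and only if a Kalman-type rank condition holds. The mean settling time can then be made arbitrarily small, uniformly in the initial state. The restriction on the dimensions is sharp: single-input counterexamples are given in dimensions two, three and four. If the controller may have one state of its own, the rank condition is necessary and sufficient in every dimension. A local result for nonlinear systems follows by linearization.

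**Keywords:** Finite-time stabilization; Continuous feedback; Rank condition; Multiplicative noise; Stochastic systems.

## 1. Introduction

Finite-time stability of stochastic systems was introduced in [5], [26], and stabilizing controllers have since been designed for systems with triangular structure, see for example [13], [23]. Yu, Yin and Khoo [27] generalized the underlying Lyapunov criterion and showed that the diffusion term can itself produce finite-time convergence. This raises the question of which plants can be brought, by feedback, into the class they study: autonomous equations with continuous coefficients whose zero solution is stochastically finite-time stable.

For deterministic linear plants the answer is Kalman's rank condition [2], [14], [20]. For linear plants with multiplicative noise, the established theory mainly concerns moments. It includes mean-square stabilizability [25], exact controllability [19], [24], and the recent rank classification of Lü and Wang [16] for square-integrable controls. Almost sure steering is obtained in [1] under controllability assumptions on the drift. These results do not decide the above question, since a plant can be finite-time stabilizable without being mean-square stabilizable. Continuity of the feedback adds a second difficulty, of the kind found by Brockett [4] for nonlinear systems. Such obstructions have been bypassed by time-varying feedback [6] or by injecting extra noise [7], [17]. Neither is allowed here.

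The contributions of this paper, all for one driving Brownian motion, are the following.

- For plants with at least five states or at least two independent inputs, a rank condition is necessary and sufficient for finite-time stabilization by continuous time-invariant feedback. No triangular structure, small noise or stabilizability of the drift is assumed.
- The equivalence fails for single-input plants in each of the dimensions two, three and four. One controller state restores it.
- Under the same rank and dimension assumptions on its linearization, a $C^2$ nonlinear plant is locally finite-time stabilizable.

To our knowledge, no necessary and sufficient condition for this feedback problem has been published.

Section 2 collects preliminaries. Section 3 states the main theorem and reduces it to a proposition on graded systems, which is proved in Section 4. Section 5 contains the counterexamples and comparisons, and Section 6 concludes.

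**Notations:** $\partial_y=y\cdot\nabla$ is the derivative along a vector $y$. Vector fields are identified with first-order operators. Smooth means $C^\infty$, and $L^*$ is the formal adjoint of $L$. A function $h$ has *degree* $r$ if it is smooth on $\mathbb R^n\setminus\{0\}$ and $h(2x)=2^rh(x)$.

## 2. Preliminary results

Consider the system
$$\mathrm dx=(Ax+Bu)\,\mathrm dt+(Cx+Du)\,\mathrm dw,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m, \tag{1}$$
where $w$ is a scalar Brownian motion. Redundant inputs are discarded, so that $\binom BD$ has rank $m\ge1$. The generator for the input $u$ is
$$\mathcal L_uh=(Ax+Bu)\cdot\nabla h+\tfrac12\nabla^2h[Cx+Du,Cx+Du].$$
Let $\mathcal R$ be the smallest subspace that contains the ranges of $B$ and $D$ and is invariant under $A$ and $C$. The *rank condition* is $\mathcal R=\mathbb R^n$, that is,
$$\operatorname{rank}\,[B,\ D,\ AB,\ AD,\ CB,\ CD,\ A^2B,\ A^2D,\ ACB,\ \dots]=n. \tag{2}$$
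It is unchanged by linear feedback.

**Definition 1 [26], [27]:** The zero solution of $\mathrm dx=f(x)\mathrm dt+g(x)\mathrm dw$ is *stochastically finite-time stable* if a weak solution exists for each initial state $x_0$, and all solutions have the following properties. The settling time $\tau_{x_0}=\inf\{t:x(t)=0\}$ is almost surely finite, $x(t)=0$ for $t\ge\tau_{x_0}$, and $\mathrm P(\sup_t|x(t)|\ge r)\to0$ as $x_0\to0$ for every $r>0$.

We need a variant of [27, Theorem 1] in which the Lyapunov function may be nonsmooth at the origin.

**Lemma 1:** Let $f,g$ be continuous, vanish at $0$, and be locally Lipschitz away from $0$. Let $U$ be continuous, positive definite, radially unbounded, and $C^2$ away from $0$. Suppose that, for some $c>0$ and $0<\nu<1$,
$$\mathcal LU\le-c\,(U^{1-\nu}+U^{1+\nu})\quad(x\ne0),\qquad |g\cdot\nabla U|^2=o(U)\quad(x\to0). \tag{3}$$
Then there is a unique strong solution for each $x_0$, the zero solution is stochastically finite-time stable, and $\mathrm E\tau_{x_0}\le\pi/(2\nu c)$.

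**Proof:** Let $h_\delta$ be smooth, with $h_\delta=0$ on $[0,\delta]$, $h_\delta'=1$ on $[2\delta,\infty)$ and $0\le h_\delta''\le2/\delta$. Then $h_\delta(U)\in C^2(\mathbb R^n)$, and (3) gives $\mathcal Lh_\delta(U)\le o(1)$ uniformly as $\delta\to0$. Hence $U(x(t))$ is a supermartingale along every solution. This gives non-explosion, stability in probability and absorption at $0$.

The function $H(s)=\nu^{-1}\arctan s^\nu$ is concave, and $\mathcal LH(U)\le-c$ away from $0$. Itô's formula on annuli gives $\mathrm E\tau_{x_0}\le H(U(x_0))/c$.

The same estimates apply to the unique local strong solution in $\mathbb R^n\setminus\{0\}$. Its lifetime is finite, and $U(x(t))$ converges at that time, necessarily to $0$. Extending this solution by zero gives the unique strong solution. ∎

We also use classical facts about an operator $X_0+\frac12\sum_{i\ge1}X_i^2$ with smooth vector fields on a compact manifold. A probability measure is *stationary* if it annihilates the image of every smooth function under the operator. A *control path* is a solution of $\dot x=X_0+\sum a_i(t)X_i$ with piecewise continuous $a_i$. The *bracket condition* holds at a point if the Lie algebra generated by $X_0,X_1,\dots$ has full rank there.

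**(F1)** Stationary measures exist and are the invariant measures of the diffusion. Each is a mixture of ergodic ones. If an ergodic $\mu$ is not singular to a stationary $\mu_0$, then $\mu_0=c\mu+\mu_1$ with $c>0$ and $\mu_1$ invariant and singular to $\mu$.

**(F2)** On an open set where the bracket condition holds, stationary measures have smooth densities [10]. The control paths from a point of such a set reach a set with nonempty interior [15].

**(F3)** If a control path leads from $x$ into an open set in time $t$, then the diffusion started near $x$ is in that set at time $t$ with positive probability [22]. By the Feynman–Kac formula for the adjoint operator, zeros of a smooth stationary density therefore propagate along the control paths of $(-X_0,X_1,\dots)$.

## 3. Stochastic finite-time stabilization theorem

**Theorem 1:** Suppose that $m\ge2$ or $n\notin\{2,3,4\}$. For system (1) the following are equivalent.

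(i) The rank condition (2) holds.

(ii) From every initial state, some progressively measurable control with locally square-integrable paths reaches the origin in finite time with positive probability.

(iii) There is a continuous feedback $u=k(x)$, with $k(0)=0$, under which the zero solution is stochastically finite-time stable.

(iv) For every $T>0$ there is a feedback as in (iii), smooth away from $0$, for which the closed loop has unique strong solutions and $\mathrm E\tau_{x_0}\le T$ for all $x_0\in\mathbb R^n$.

The proof passes through a nilpotent approximation in the spirit of [8]. For a single input, write $b,d$ in place of $B,D$. A single-input system satisfying (2) is called *graded* if there is a decomposition $\mathbb R^n=Y_1\oplus\dots\oplus Y_\kappa$, with some summands possibly zero, such that
$$d\in Y_1,\qquad b\in Y_2,\qquad CY_i\subset Y_{i+1},\qquad AY_i\subset Y_{i+2}. \tag{4}$$
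Here $Y_i=0$ for $i>\kappa$. By (2), $Y_1=\mathbb Rd$ and $Y_2=\operatorname{span}(b,Cd)$. We take the $Y_i$ orthogonal, denote the projections by $\pi_i$, and put $\Lambda_\lambda=\sum_i\lambda^i\pi_i$.

Every single-input system satisfying (2) has a *graded part*. Put
$$S_0=0,\quad S_1=\mathbb Rd,\quad S_2=\operatorname{span}(d,b,Cd),\quad S_i=S_{i-1}+CS_{i-1}+AS_{i-2}\quad(i\ge3),$$
and choose $Y_i$ with $S_i=S_{i-1}\oplus Y_i$. Define
$$\hat A=\sum_i\pi_{i+2}A\pi_i,\qquad \hat C=\sum_i\pi_{i+1}C\pi_i,\qquad \hat b=\pi_2b,\qquad\hat d=d.$$
These data satisfy (2), because $Y_2=\operatorname{span}(\hat b,\hat Cd)$ and $Y_i=\hat CY_{i-1}+\hat AY_{i-2}$ for $i\ge3$. As $\lambda\to\infty$,
$$\big(\lambda^{-2}\Lambda_\lambda A\Lambda_\lambda^{-1},\ \lambda^{-2}\Lambda_\lambda b,\ \lambda^{-1}\Lambda_\lambda C\Lambda_\lambda^{-1},\ \lambda^{-1}\Lambda_\lambda d\big)=(\hat A,\hat b,\hat C,\hat d)+O(\lambda^{-1}). \tag{5}$$

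For a graded system, let $Z=\ker A\cap\ker C$. This subspace is the sum of its intersections with the $Y_i$, and its points are equilibria when $u=0$. The system is *regular* if at least one of $d$, $Ab$, $Cb$ lies outside $Z$. It is *elementary* if $n=1$, or if $n=2$ and $d=0$. If a graded system is not regular, then (2) gives
$$\mathbb R^n=\operatorname{span}(d,b,Ab,Cb). \tag{6}$$
This is where dimension five comes from.

An operator $\mathcal A$ is called *contracting* if $\mathcal A\phi<0$ on $\mathbb R^n\setminus\{0\}$ for some $\phi=\log|x|+h$ with $h$ of degree $0$.

**Proposition 1:** Every regular or elementary graded system has a feedback $k$ of degree $1$ such that $\mathcal L_k$ is contracting.

Two lemmas lead from this proposition to Theorem 1.

**Lemma 2:** Under (2) and the dimension assumption of Theorem 1, there is a substitution $u=Fx+u_0\tilde u$, with $\tilde u$ scalar, such that the resulting single-input system satisfies (2) and has a regular or elementary graded part.

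**Proof:** We first adapt Heymann's argument [9]. Fix $u_0\ne0$ and any $F$. Put $b=Bu_0$, $d=Du_0$, $A_F=A+BF$ and $C_F=C+DF$. The space $\mathcal R'$ of this single-input system has a basis $e_1,\dots,e_r$ in which each vector is $b$, $d$, or the image of an earlier vector under $A_F$ or $C_F$.

If $r<n$, then (2) gives $u_1$ with $Bu_1$ or $Du_1$ outside $\mathcal R'$. Add $u_1$ to $Fe_r$, keeping $Fe_1,\dots,Fe_{r-1}$. The vectors $e_1,\dots,e_r$ are still generated, and so is a new one. Repetition gives (2). Thus the matrices $F$ that give (2) form a nonempty Zariski-open set, which is dense.

By (6), it remains to treat $2\le n\le4$ and $m\ge2$.

*Suppose $D=0$.* Then $d=0$, so only $n=3$ matters, and it suffices to obtain $\hat A\hat b=0$ or $\hat C\hat b=0$. Since $\operatorname{rank}B\ge2$, we can choose $b\ne0$ in $\operatorname{Im}B$ with $Ab\in\operatorname{Im}B$. If $Cb\in\mathbb Rb$, then $\hat C\hat b=0$. Otherwise start the above procedure with $A_Fb=0$, $e_1=b$ and $e_2=Cb$. It never changes $Fb$, so $\hat A\hat b=0$.

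*Suppose $D\ne0$,* and choose $u_0$ with $d\ne0$. If $\operatorname{rank}D\ge2$ or $Cd\notin\mathbb Rd$, a generic $F$ gives $C_Fd\notin\mathbb Rd$. Then $\hat Cd\ne0$, and the graded part is regular. Otherwise $C_Fd\in\mathbb Rd$ for all $F$, and there is $u_1\in\ker D$ with $b_1=Bu_1\ne0$. There are two cases.

- If $b_1\notin\mathbb Rd$, add a multiple of $u_1$ to $u_0$ so that $b_1\notin\operatorname{span}(b,d)=S_2$. A generic $F$ gives $A_Fd\notin S_2$. Then $\hat Ad\ne0$, and the graded part is regular.
- If $b_1\in\mathbb Rd$, use $u_1$ in place of $u_0$. The new graded part has $\hat d=0$ and $\hat C\hat b=0$. By (6), it is regular or elementary. ∎

The next lemma adapts the perturbation of the homogeneity degree in [2] and the implicit scaling in [14].

**Lemma 3:** Suppose that the graded part of a single-input system has a feedback $k$ of degree $1$ with contracting generator. Then the system has a continuous feedback, smooth away from $0$, that satisfies the hypotheses of Lemma 1. The constant $c$ can be taken arbitrarily large with $\nu$ fixed.

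**Proof:** Let $\hat{\mathcal L}_k\phi<0$. By dyadic homogeneity, for small $p>0$ the function $V=e^{p\phi}$ satisfies $\hat{\mathcal L}_kV\le-2c_0V$ for some $c_0>0$. Moreover $V(\xi)$ is comparable to $|\xi|^p$, and $|\nabla^iV|=O(|\xi|^{-i}V)$.

For $\lambda_0\ge1$ and $0<\varepsilon<\min(p/2,1/\kappa)$, put
$$\lambda(r)=\lambda_0(r^\varepsilon+r^{-\varepsilon}),\qquad x=\Psi(\xi)=\Lambda_{\lambda(|\xi|)}^{-1}\xi .$$
For $x\ne0$, the derivative of $\log r-\log|\Lambda_{\lambda(r)}x|$ with respect to $\log r$ is at least $1-\varepsilon\kappa>0$. So $\Psi$ is a diffeomorphism of $\mathbb R^n\setminus\{0\}$. It extends to a homeomorphism of $\mathbb R^n$, since $\lambda^{-\kappa}|\xi|\le|x|\le|\xi|$. Take
$$u=k(\Psi^{-1}x),\qquad U=V\circ\Psi^{-1}.$$

Fix $\xi_0\ne0$, put $\lambda=\lambda(|\xi_0|)$, and use the linear coordinates $\eta=\Lambda_\lambda x$. The map $\xi\mapsto\eta$ fixes $\xi_0$. Its first and second derivatives there are $I+O(\varepsilon)$ and $O(\varepsilon/|\xi_0|)$, uniformly in $\xi_0$ and $\lambda_0$. By (5), at this point
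$$\mathcal LU=\lambda^2\big(\hat{\mathcal L}_kV+O(\varepsilon+\lambda_0^{-1})V\big),\qquad|g\cdot\nabla U|=O(\lambda U).$$
For small $\varepsilon$ and large $\lambda_0$ we get $\mathcal LU\le-c_0\lambda^2U$. With $\nu=2\varepsilon/p$, the ratio $\lambda^2/\lambda_0^2$ is comparable to $U^\nu+U^{-\nu}$. Hence (3) holds with $c$ proportional to $\lambda_0^2$. ∎

**Proof of Theorem 1:** Lemma 2, Proposition 1, Lemma 3 and Lemma 1 give (i)⇒(iv). The implications (iv)⇒(iii)⇒(ii) are clear. Modulo $\mathcal R$, the state solves an uncontrolled linear Itô equation, whose fundamental matrix is almost surely invertible at all times. So the origin cannot be reached from $x_0\notin\mathcal R$, and (ii)⇒(i). ∎

**Corollary 1:** For all $n$ and $m$, condition (2) holds if and only if (1) is stochastically finite-time stabilized, in the joint state $(x,\zeta)$, by a continuous controller $u=k_1(x,\zeta)$, $\dot\zeta=k_2(x,\zeta)$ with $\zeta\in\mathbb R$.

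**Proof:** Adjoining the equation $\dot\zeta=u'$ preserves (2) and gives at least two inputs. The proof of (ii)⇒(i) used no dimension assumption. ∎

**Corollary 2:** Consider $\mathrm dx=f(x,u)\mathrm dt+g(x,u)\mathrm dw$, where $f,g$ are $C^2$ and vanish at $(0,0)$. Suppose that its linearization satisfies (2) and the dimension assumption of Theorem 1. Then some continuous time-invariant feedback makes the origin absorbing and gives, for all $r,T>0$,
$$\lim_{x_0\to0}\mathrm P\Big(\tau_{x_0}\le T,\ \sup_t|x(t)|<r\Big)=1 .$$

**Proof:** Use the feedback of Lemmas 2 and 3. In the coordinates $\eta$, the nonlinear remainders are $O(\lambda^\kappa|\xi|^2)=o(|\xi|)$. Hence (3) holds near $0$ with a smaller $c$. Apply the proof of Lemma 1 up to the exit time from a small ball. The exit probability is $O(U(x_0))$, and the mean time until exit or absorption is at most $H(U(x_0))/c$. ∎

## 4. Time-invariant feedback for graded systems

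We prove Proposition 1 in five steps.

1. A time-periodic feedback is constructed by backstepping.
2. It is averaged in time at the level of densities.
3. The equilibria of the averaged feedback are removed.
4. Uniqueness of the stationary measure is obtained with the help of an auxiliary noise.
5. The auxiliary noise is replaced by oscillations of the feedback in the state variables.

Step 2 uses the linearity of the problem in the density and the flux, an idea taken from [3] and [21]. Step 5 uses perturbed test functions [18].

### 4.1. A periodic feedback

This step applies to every system (1), graded or not.

**Lemma 4:** Under (2), there are $k(t,x)$ and $\phi(t,x)$, smooth for $x\ne0$ and $1$-periodic in $t$, such that $k$ and $e^\phi$ are positively homogeneous of degree one in $x$, and $(\partial_t+\mathcal L_k)\phi<0$.

**Proof:** We use induction on $n$. Choose $u_0$ with $v=Du_0\ne0$ if $D\ne0$, and with $v=Bu_0\ne0$ otherwise. Write $x=(y,z)$ with $\partial_z=\partial_v$. If $n=1$, put $\phi=\log|z|$, $k_0=0$ and $\sigma=|z|$, and go to the two cases below.

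If $n>1$, the equation for $y$, with inputs $(z,u)$, satisfies (2). Let $\psi(t,y)$ and the feedback $(z,u)=(z_*(t,y),u_*(t,y))$ be given by induction, and put $\zeta=z-z_*$. By compactness there is $a>0$ such that $(\partial_t+\mathcal L_{u_*})\psi\le-a$ on the cone $\Gamma=\{|\zeta|\le2a|y|\}$.

Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $\chi_1=\chi(\delta^2z/|y|)$ and $\chi_2=\chi(2\zeta/(a|y|))$, and define
$$e^\phi=\chi_1e^\psi+\delta(1-\chi_2)\,|z-\chi_1z_*|,\qquad k_0=\chi_1u_*,\qquad \sigma=|x|\Big(1-\chi\Big(\frac{\zeta}{a|y|}\Big)\Big).$$
For small $\delta$, these functions are smooth for $x\ne0$. On $\Gamma$ we have $\chi_1=1$, and $\phi\to\psi$ with all derivatives as $\delta\to0$. So $(\partial_t+\mathcal L_{k_0})\phi<0$ on $\Gamma$ for small $\delta$.

Now let $|\zeta|\ge a|y|$. If $|z|\le\delta^{-2}|y|$, then $e^\phi=e^\psi+\delta|\zeta|$. Otherwise $e^\phi=\delta|z|(1+r)$, where $r$, $z\partial_zr$ and $z^2\partial_z^2r$ are $O(\delta)$. Thus for small $\delta$,
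$$\partial_z\phi\ne0,\qquad\partial_z^2\phi<0\qquad\text{on }\operatorname{supp}\sigma .$$
Note also that $\sigma=|x|$ outside $\Gamma$.

*Case $D=0$.* Take $k=k_0-N\sigma^2(\partial_z\phi)u_0$. This adds $-N\sigma^2(\partial_z\phi)^2$ to $(\partial_t+\mathcal L_{k_0})\phi$, which suffices for large $N$.

*Case $D\ne0$.* For large $N$, the function $h_0=(\partial_t+\mathcal L_{k_0}+\frac N2\sigma^2\partial_z^2)\phi$ is negative. Take $k=k_0+\sqrt{2N}\,\sigma\cos(\omega t)\,u_0$ with $\omega\in2\pi\mathbb N$. Then
$$(\partial_t+\mathcal L_k)\phi=h_0+h_1\cos\omega t+h_2\cos2\omega t,$$
where $h_1,h_2$ are smooth, homogeneous of degree zero and independent of $\omega$. Subtract $(h_1\sin\omega t+\frac12h_2\sin2\omega t)/\omega$ from $\phi$ and take $\omega$ large. ∎

### 4.2. Stationary densities

From now on the system is graded and $n\ge2$. Write $\mathcal L_u=L_0+uL_1+u^2L_2$, where
$$L_0=\tilde Ax\cdot\nabla+\tfrac12G^2,\quad L_1=\partial_b+G\partial_d,\quad L_2=\tfrac12\partial_d^2,\quad G=Cx\cdot\nabla,\quad\tilde A=A-\tfrac12C^2 .$$
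The fields $Cx$ and $\tilde Ax$ are divergence free by (4).

If $d\ne0$, put $v=d$ and let $z$ be the coordinate on $Y_1$ with $\partial_z=\partial_d$. If $d=0$, put $v=b$. For $k$ of degree $1$ and $\alpha\ge0$ of degree $2$, consider the generator with auxiliary noise
$$\mathcal A[k,\alpha]=\mathcal L_k+\tfrac12\alpha\,\partial_v^2 .$$
It acts on functions on the compact connected manifold $M=(\mathbb R^n\setminus\{0\})/(x\sim2x)$. Subspaces of $\mathbb R^n$ are identified with their images in $M$.

Following Khasminskii's formula [12], we call $\int\mathcal A\log|x|\,\mathrm d\mu$ the *rate* of a stationary measure $\mu$. We shall use the following criterion:
$$\text{if all stationary measures have negative rate, then }\mathcal A\text{ is contracting.} \tag{7}$$
Indeed, if $\mathcal A$ is not contracting, the affine space $\{\mathcal A(\log|x|+h)\}$ misses the open cone of negative functions in $C(M)$. The Hahn–Banach theorem gives a probability measure that is nonnegative on this affine space. That measure is stationary and has nonnegative rate.

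If $\alpha=\sigma^2$ with $\sigma$ smooth, then $\mathcal A[k,\alpha]=X_0+\frac12X_1^2+\frac12X_2^2$, where
$$X_1=Cx+kd,\qquad X_2=\sigma v,\qquad X_0\equiv\tilde Ax+k\tilde b\pmod v,\qquad\tilde b=b-\tfrac12Cd .$$

**Lemma 5:** The bracket condition holds at each point where $\sigma\ne0$ and
$$d=0\quad\text{or}\quad\partial_d^rk\ne0\ \text{ for some }r\ge2. \tag{8}$$
The same is true for $\partial_t+\mathcal A[k,\sigma^2]$ when $k$ also depends on $t$.

**Proof:** Near the point, consider the module over smooth functions spanned by the Lie algebra. It is closed under brackets and contains $v$, $Cx$ and $\tilde Ax+k\tilde b$. It contains $\tilde b$: either $\tilde b=v$, or $r$ brackets with $d$ give $(\partial_d^rk)\tilde b$. So it contains $\tilde Ax$, and hence all words in $\tilde A,C$ applied to $\tilde b,d$. These span $\mathcal R$. In the time-dependent case, replace $\tilde Ax$ by $\partial_t+\tilde Ax$. ∎

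A *triple* is a solution $(\rho,j,q)$, with components of degrees $-n$, $1-n$, $2-n$, of the linear equation
$$L_0^*\rho-\partial_bj+\partial_dGj+\tfrac12\partial_d^2q=0. \tag{9}$$
Its *rate* is
$$\int_{1\le|x|\le2}(\rho L_0+jL_1+qL_2)\log|x|\,\mathrm dx .$$
It is *positive* if $\rho>0$ and $\rho q>j^2$. In that case put
$$k=j/\rho,\qquad\alpha=q/\rho-k^2. \tag{10}$$
After normalization, $\rho\,\mathrm dx$ is stationary for $\mathcal L_k+\frac12\alpha\partial_d^2$, and its rate has the same sign as that of the triple. If $d=0$, the component $q$ plays no role.

A smooth solution of (9) with compact support in $\mathbb R^n\setminus\{0\}$ gives a triple by summing its dyadic dilates, weighted according to the degrees. We call this triple its *dyadic sum*. Its rate is zero, by integration by parts.

**Lemma 6:** There is a positive triple with negative rate.

**Proof:** Let $k_*=|x|\sin(2\pi\log_2|x|)$, which is globally Lipschitz.

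*A triple with negative rate.* Approximate the feedback of Lemma 4, uniformly relative to $|x|$, by
$$k=|x|\,P(t,x/|x|)+\eta k_* ,$$
where $P$ is a polynomial with smooth periodic coefficients. Put $\alpha=\eta|x|^2$. For a close approximation and small $\eta>0$, we still have $(\partial_t+\mathcal A[k,\alpha])\phi<0$.

If $d\ne0$, then on each line parallel to $d$, with the origin removed, $k$ is analytic and $k/|x|$ has no limit at either end. So $k$ is affine on no interval of the line, and (8) holds everywhere.

By Lemma 5 and (F2), there is a smooth stationary density $\varrho(t,x)\ge0$ on $(\mathbb R/\mathbb Z)\times M$. Put $\rho=\int_0^1\varrho\,\mathrm dt$ and
$$\begin{aligned}j&=\int_0^1k\varrho\,\mathrm dt,&q&=\int_0^1k^2\varrho\,\mathrm dt+\alpha\rho&&\text{if }d\ne0,\\ j&=\int_0^1k\varrho\,\mathrm dt-\tfrac12\partial_b(\alpha\rho),&q&=0&&\text{if }d=0.\end{aligned} \tag{11}$$
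This is a triple, and its rate is $\iint\varrho\,(\partial_t+\mathcal A)\phi<0$. If $d\ne0$, it satisfies $q\ge0$ and $\rho q\ge j^2$.

*A triple with $\rho>0$.* In the same way, $\mathcal A[k_*,|x|^2]$ has a smooth stationary density $\rho_*$. By (F3), its zeros propagate along those solutions of
$$\dot x=-\tilde Ax-k_*(x)\tilde b+a_1(t)Cx+a_2(t)v \tag{12}$$
that avoid the origin. We show by a saturation argument, as in [11], that (12) has dense reachable sets in $\mathbb R^n$.

Let $\mathcal T$ consist of the vectors $y$ such that, for every $x$, the line $x+\mathbb Ry$ lies in the closure of the set reachable from $x$. Approximate reachability is transitive, so $\mathcal T$ is a subspace. Large controls show that $v\in\mathcal T$ and that the maps $e^{sC}$ can be approximated. Conjugating a translation by $e^{sC}$ gives $e^{sC}\mathcal T\subset\mathcal T$, and hence $C\mathcal T\subset\mathcal T$.

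Let $0\ne y\in\mathcal T$, $s>0$ and $|\theta|\le1$. Translate by $Ry$, follow the drift for time $s/R$, and translate back. Let $R\to\infty$ along values with $k_*(Ry)=\theta R|y|$. The net displacement tends to $-s(\tilde Ay+\theta|y|\tilde b)$. Using also $(-y,-\theta)$, we find that $\tilde Ay$ and $\tilde b$ belong to $\mathcal T$. Thus $\mathcal T=\mathbb R^n$.

If $\rho_*$ had a zero, its zero set would have interior points by (F2). For a fixed control on a bounded interval, the initial points whose paths meet the origin lie on a Lipschitz curve. This curve is a null set because $n\ge2$. So the zeros of $\rho_*$ would be dense, which is impossible. Hence $\rho_*>0$.

Apply (11) to $\rho_*$ and add a small multiple of the result to the first triple. The rate remains negative. If $d\ne0$, the sum is positive by convexity. If $d=0$, choose $q$ large. ∎

### 4.3. Removing the equilibria

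The feedback (10) may vanish at points of $Z\setminus\{0\}$. The next lemma repairs this, and it is the only place where regularity is used.

**Lemma 7:** A regular system has a positive triple with negative rate and with $j>0$ on $Z\setminus\{0\}$.

**Proof:** We first find a subspace $Z'\supset Z$ with the following property. For each $\varphi\in C_c^\infty(Z'\setminus\{0\})$, there is a uniformly bounded family of compactly supported solutions of (9), indexed by $\lambda\to\infty$, whose supports shrink to $\operatorname{supp}\varphi$ and which converge uniformly on $Z'$ to $(0,\varphi,0)$.

*Case $d\notin Z$.* Take $Z'=\{z=0\}$. Since $[\partial_d,G]=\partial_{Cd}$, every smooth $W$ gives a solution of (9), namely
$$\big(0,\ \partial_d^2W,\ 2(\partial_bW+\partial_{Cd}W-G\partial_dW)\big). \tag{13}$$
Write $x=(y,z)$ and take $W=\lambda^{-2}\varphi(y)a(\lambda z)$, where $a\in C_c^\infty$ and $a''(0)=1$. The operators $\partial_b$, $\partial_{Cd}$ and $G$ do not differentiate in $z$. So the third component is $O(1/\lambda)$, as required.

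*Case $d\in Z$.* Take $Z'=Z$. Now $Y_2=\mathbb Rb$, and regularity gives $b\notin Z$, so $b\in Z^\perp$. Write $x=(y,\xi)\in Z\oplus Z^\perp$ and $\xi=(s,\xi')$, where $s$ is the coordinate on $Y_2$ with $\partial_s=\partial_b$. The operators $G$ and
$$L_0^*=\tfrac12\nabla^2[Cx,Cx]+(C^2-A)x\cdot\nabla$$
commute with $\partial_d$ and do not differentiate in $s$. Their coefficients are polynomials in $s$ of degree at most one and two, respectively.

Let $\mathcal I$ denote integration in $s$ from $-\infty$. Suppose that $\rho'\in C_c^\infty$ has vanishing $s$-moments of orders $0,\dots,4$. Then
$$J=\mathcal IL_0^*\rho',\qquad Q=\mathcal IGJ$$
have compact support, and direct substitution shows that
$$(\rho',\ J+\partial_dQ,\ -2GQ) \tag{14}$$
solves (9). Take $\rho'=\varphi(y)\rho_1(\Lambda_\lambda\xi)$, where $\rho_1=a(s)h(\xi')$ is smooth and compactly supported, and $h(0)=0$. Choose $a$ with vanishing moments of orders $0,\dots,4$ and with
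$$\int_{-\infty}^0s\,a(s)\,\mathrm ds=\int_{-\infty}^0s^2a(s)\,\mathrm ds=1 .$$

In the variables $(y,\Lambda_\lambda\xi)$, the operator $\lambda^2\mathcal I$ does not depend on $\lambda$. By (4), the coefficients of $\lambda^{-1}G$ and $\lambda^{-2}L_0^*$ converge, and the limits are obtained by deleting the $y$-derivatives. Hence (14) is uniformly bounded and $\partial_dQ=O(1/\lambda)$. On $Z$, its first and third components vanish, and
$$J\to\varphi\cdot\big(\tfrac12\partial_{\Pi Cb}^2h(0)+\partial_{\Pi(C^2b-Ab)}h(0)\big),$$
where $\Pi$ is the projection onto $Z^\perp$. If $\Pi Cb=0$, then $C^2b=0$, and regularity gives $\Pi Ab\ne0$. So the two directions are not both zero, and $h$ can be chosen to make the last factor equal to $1$. This proves the property.

Now take the triple of Lemma 6. Divide its components by the powers of $|x|$ given by their degrees, so that it becomes a map from $M$ into the open convex cone $\mathcal C=\{\rho>0,\ \rho q>j^2\}$. Choose $\varphi$ whose dyadic sum is $\frac12\sqrt{\rho q}-j$ on $Z'$. Let $T_\lambda$ be the dyadic sums of the corresponding solutions, normalized in the same way.

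Over $Z'$, the segments from $(\rho,j,q)$ to $(\rho,\frac12\sqrt{\rho q},q)$ fill a compact subset of $\mathcal C$. Let $\delta>0$ be smaller than one third of its distance from $\partial\mathcal C$, and smaller than $\min\frac12\sqrt{\rho q}$. Choose $N$ with $|T_\lambda|<N\delta$ for all large $\lambda$.

Add $T_{\lambda_1}/N,\dots,T_{\lambda_N}/N$ one after another, with each $T_{\lambda_i}$ within $\delta$ of its limit on $Z'$. On $Z'$, the current triple always stays within $\delta$ of the segments. It is therefore at distance more than $\delta$ from $\partial\mathcal C$ on a neighborhood of $Z'$. Take the next $\lambda_i$ so large that $T_{\lambda_i}$ is supported in this neighborhood. Positivity and the rate are preserved at every step, and at the end $j>0$ on $Z'$. ∎

### 4.4. Uniqueness of the stationary measure

**Lemma 8:** Let the system be regular, with $(C,d)\ne(0,0)$. Then there are $k$ and $\sigma\ge0$ of degree $1$ such that $\mathcal A[k,\sigma^2]$ is contracting and:

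(a) if $d\ne0$, then $k>0$ on $Z\setminus\{0\}$;

(b) if $d=0$, then $Cx\ne0$ on the support of $\sigma$ in $M$.

**Proof:** Start from the triple of Lemma 7.

(a) We perturb it so that $k=j/\rho$ satisfies (8) everywhere. Cover $M$ by finitely many small closed balls $O_1,O_2,\dots$. At the $i$-th step put $r=2i$, and add the dyadic sum of (13) with
$$W=\omega^{-r-3/2}\varphi_i(x)\cos\omega z .$$
Here $\varphi_i$ equals $1$ near $O_i$ and is supported in a slightly larger ball. As $\omega\to\infty$, the perturbation tends to zero in $C^{r-1}$, while on $O_i$ the new feedback satisfies
$$\omega^{-1}(\partial_z^rk)^2+\omega^{-3}(\partial_z^{r+1}k)^2\to\rho^{-2}$$
uniformly. A large $\omega$ therefore gives (8) on $O_i$. It also preserves (8) on the earlier balls, and all conclusions of Lemma 7.

Take $k$ and $\sigma^2=\alpha$ from (10). The bracket condition holds on all of $M$, so every ergodic stationary measure $\mu$ has a smooth density. By (F1), its density relative to $\rho$ takes at most the two values $0$ and a positive constant. It is continuous and $M$ is connected, so it is constant. The stationary measure is thus unique, and (7) applies.

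(b) Here $\rho$ is stationary for $\mathcal L_k$, where $k=j/\rho$. We claim that $\mathcal L_k$ has no stationary measure supported in $\ker C$.

Such a measure would be invariant under the flow of $f=Ax+kb$. By (2) and $C\ne0$, there is a least $r$ with $CA^rb\ne0$. Differentiating $Cx(t)=0$ along an orbit in the support gives
$$CA^{r+1}x+k(x)\,CA^rb=0 .$$
The second term lies in $Y_{2r+3}$. The first lies in $\bigoplus_{i\ge2r+5}Y_i$, because $Y_1=0$. So $k=0$ on the support, and $x(t)=e^{tA}x_0$. Since $A$ is nilpotent, $|Ax(t)|/|x(t)|\to0$. The support therefore contains a point of $Z$ at which $k=0$, contrary to Lemma 7. This proves the claim.

Let $\Omega=\{|Cx|>\delta|x|\}$. By weak compactness, for small $\delta$ no stationary measure of $\mathcal L_k$ is supported in $M\setminus\Omega$. For small $\delta$, the set $\Omega$ is connected if $\operatorname{rank}C\ge2$, and has at most two components otherwise.

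If $\operatorname{rank}C=1$, the claim shows that $f$ is not everywhere tangent to the hyperplane $\ker C$. On this hyperplane, $f$ equals the Stratonovich drift of $\mathcal L_k$. Some orbit of that drift thus crosses the hyperplane, and for small $\delta$ it meets both sides of $\Omega$.

Choose $\sigma\ge0$ of degree $1$ that is positive exactly on $\Omega$, and put
$$\mathcal A=\mathcal L_k+\frac1{2\rho}\,\partial_b\big(\rho\sigma^2\partial_b\,\cdot\,\big)=\mathcal A\Big[k+\frac{\partial_b(\rho\sigma^2)}{2\rho},\ \sigma^2\Big].$$
The normalized measure $\mu_0\propto\rho\,\mathrm dx$ is stationary for $\mathcal A$, with unchanged rate. The coefficients of $\mathcal A$ and $\mathcal L_k$ agree outside $\Omega$, so every stationary measure of $\mathcal A$ charges $\Omega$. The bracket condition holds in $\Omega$. The orbit just found is a control path of $\mathcal A$, since the Stratonovich drift has changed only by a smooth multiple of $\sigma b$.

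Let $\mu$ be ergodic. By (F2) it is not singular to $\mu_0$, so $\mu_0=c\mu+\mu_1$ as in (F1). By continuity of the densities, on each component of $\Omega$ one of $c\mu$, $\mu_1$ equals $\mu_0$ and the other vanishes. By (F3), the same one equals $\mu_0$ on both components. As $\mu(\Omega)>0$, we get $\mu_1(\Omega)=0$, and hence $\mu_1=0$. Thus $\mu=\mu_0$, and (7) applies. ∎

### 4.5. Removing the auxiliary noise

**Lemma 9:** In the situation of Lemma 8, $\mathcal L_{\bar k}$ is contracting for some $\bar k$ of degree $1$.

**Proof:** Write $\sigma^2$ as a finite sum of squares of nonnegative smooth functions, each supported in a small ball of $M$. We remove these terms one at a time.

So let $\mathcal A[k,\alpha+\sigma^2]\phi<0$, where $\sigma$ now denotes one term, supported in a ball $O$, and $\alpha\ge0$ is the sum of the remaining squares. We construct $k_\varepsilon$ and $\phi_\varepsilon$ with $\mathcal A_\varepsilon\phi_\varepsilon<0$, where $\mathcal A_\varepsilon=\mathcal A[k_\varepsilon,\alpha]$. All changes are made in $O$ and repeated on its dyadic dilates. Throughout, $\ell$ is a linear functional, and
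$$\theta=\ell x/\varepsilon,\qquad\gamma=\ell Cx .$$

*Case $d=0$.* The range of $C$ lies in $\bigoplus_{i\ge3}Y_i$. By Lemma 8(b), we may therefore assume that $\ell b=0$ and $\gamma\ne0$ on $\bar O$. Put $a=\gamma\sigma/\sqrt2$ and
$$k_\varepsilon=k-a\,\partial_b(a\gamma^{-2})+\varepsilon^{-1}a\cos\theta,\qquad\phi_1=2a\gamma^{-2}(\partial_b\phi)\cos\theta .$$
In $\mathcal A_\varepsilon(\phi+\varepsilon\phi_1)$, the terms of order $\varepsilon^{-1}$ cancel. The $\theta$-mean of $a\cos\theta\,\partial_b\phi_1$ is $\frac12\sigma^2\partial_b^2\phi+a\,\partial_b(a\gamma^{-2})\,\partial_b\phi$. Hence
$$\mathcal A_\varepsilon(\phi+\varepsilon\phi_1)=\mathcal A[k,\alpha+\sigma^2]\phi+R(x,\theta)+O(\varepsilon),$$
where $R$ has mean zero in $\theta$. Let $\phi_2$ be the periodic mean-zero solution of $\frac12\gamma^2\partial_\theta^2\phi_2=-R$. Then $\phi_\varepsilon=\phi+\varepsilon\phi_1+\varepsilon^2\phi_2$ works for small $\varepsilon$.

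*Case $d\ne0$.* By Lemma 8(a), at each point at least one of the conditions $k>0$, $Cx\ne0$, $Ax\ne0$ holds. Choose the balls so that one of them holds on each closed ball. We treat the three types in this order.

In each type, $k_\varepsilon=K(x,\theta)$ with $K$ smooth and $2\pi$-periodic in $\theta$. Then
$$\mathcal A_\varepsilon\phi=\mathcal A[k,\alpha+\sigma^2]\phi+R,\qquad R=(K-k)L_1\phi+(K^2-k^2-\sigma^2)L_2\phi .$$
It suffices to cancel $R$, up to an error that is bounded above by an arbitrarily small constant.

*Type 1: $k>0$ on $\bar O$.* Take $\ell x=z$. Choose a smooth $2\pi$-periodic $\psi(\tau)$ with mean $0$ and mean square $1$, whose negative part is so small that $K=k+\sigma\psi(\tau)>0$ on $\bar O$. Regard $\tau$ as a function of $(x,\theta)$ through
$$\frac{\partial\theta}{\partial\tau}=\frac{K^2+\alpha}{k^2+\sigma^2+\alpha},\qquad\theta|_{\tau=0}=0 .$$
The function $R$ has mean zero in $\tau$, so $R/(K^2+\alpha)$ has mean zero in $\theta$. Let $\phi_2$ be the periodic mean-zero solution of $\frac12(K^2+\alpha)\partial_\theta^2\phi_2=-R$. Adding $\varepsilon^2\phi_2$ to $\phi$ cancels $R$ up to $O(\varepsilon)$. The new feedback is positive wherever the old one was, so the other balls of this type can be treated in turn.

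*Type 2: $Cx\ne0$.* By (4), we may assume that $\ell d=0$ and $\gamma\ne0$ on $\bar O$. Take $K=k+\sqrt2\,\sigma\cos\theta$. Then $R$ has mean zero, and we add $\varepsilon^2\phi_2$ with $\frac12\gamma^2\partial_\theta^2\phi_2=-R$.

*Type 3: $Ax\ne0$.* By (4), we may assume that $\ell$ vanishes on $Y_1\oplus Y_2$ and that $\ell Ax\ne0$ on $\bar O$. In particular, $\ell b=\ell d=\ell Cd=0$. Take $K$ as in Type 2, so that $R=\sum_{l=1}^2R_l(x)\cos l\theta$. Put
$$\eta=\frac{\gamma}{\sqrt\varepsilon},\qquad\gamma_1=\ell C^2x,\qquad H_l(x,\eta)=\frac{R_l(x)}{il\,\ell Ax-l^2\eta^2/2}.$$
The function $\partial_\eta^rH_l$ and its $x$-derivatives are $O((1+|\eta|)^{-2-r})$. The coefficients of $\mathcal A_\varepsilon$ are bounded on $O$ uniformly in $\varepsilon$, and $\partial_d$ annihilates both $\theta$ and $\eta$. The product rule gives
$$\mathcal A_\varepsilon\big(\varepsilon H_le^{il\theta}\big)=e^{il\theta}\Big(R_l+il\gamma_1\eta\,\partial_\eta H_l+\tfrac12\gamma_1^2\,\partial_\eta^2H_l\Big)+O(\sqrt\varepsilon).$$
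Subtracting $\varepsilon\operatorname{Re}\sum_lH_le^{il\theta}$ from $\phi$ therefore leaves an error, supported in $\operatorname{supp}\sigma$, of size at most
$$\frac{c_1|\gamma_1|}{1+\eta^2}+O(\sqrt\varepsilon),$$
with $c_1$ independent of $\varepsilon$.

Let $\Theta''=1/(1+\eta^2)$ and $\Theta(0)=\Theta'(0)=0$, so that $\Theta'$ is bounded. Let $0\le\chi\in C_c^\infty(O)$ equal $1$ on $\operatorname{supp}\sigma$. Then
$$\mathcal A_\varepsilon\big(\varepsilon\chi\Theta(\eta)\big)=\frac{\chi\gamma_1^2}{2(1+\eta^2)}+O(\sqrt\varepsilon).$$
Subtract also $N\varepsilon\chi\Theta(\eta)$ from $\phi$. Since $c_1|\gamma_1|-N\gamma_1^2/2\le c_1^2/(2N)$, the remaining error is at most $c_1^2/(2N)+O(N\sqrt\varepsilon)$. Take $N$ large and then $\varepsilon$ small.

After finitely many steps, no auxiliary noise remains. ∎

**Proof of Proposition 1:** If $C=0$ and $d=0$, use pole placement and $\phi=\frac12\log x^TPx$, where $x^TPx$ is a quadratic Lyapunov function. All other regular systems are covered by Lemmas 8 and 9.

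If $n=1$, the system is $\mathrm dx=u\,\mathrm dt$ or $\mathrm dx=u\,\mathrm dw$ after scaling, and $k=-x$ works with $\phi=\log|x|$. If $n=2$ and $d=0$, the system is one of these two preceded by an integrator. The case $D=0$ of the induction step in Lemma 4 then applies, and it introduces no time dependence. ∎

## 5. Comparisons with the existing results

For deterministic linear systems, controllability is the only obstruction to continuous finite-time stabilization [2]. Multiplicative noise creates a second one, in exactly the dimensions excluded from Theorem 1.

**Theorem 2:** For $n=2,3,4$, the first $n$ of the equations
$$\mathrm dx_1=u\,\mathrm dw,\qquad\mathrm dx_2=u\,\mathrm dt,\qquad\mathrm dx_3=x_2\,\mathrm dt,\qquad\mathrm dx_4=x_2\,\mathrm dw \tag{15}$$
form a system that satisfies (2). No continuous time-invariant state feedback makes it stochastically finite-time stable.

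**Proof:** The vectors $d,b,Ab,Cb$ include all the coordinate vectors, so (2) holds. Suppose that $k$ is such a feedback. Then the closed loop has no nonzero constant solution.

Let $n=2$. Then $k$ has no zero in the connected set $\mathbb R^2\setminus\{0\}$. By the symmetry $(x,u)\mapsto(-x,-u)$, we may assume $k>0$ there. So $x_2$ is nondecreasing, and solutions with $x_2(0)>0$ stay away from the origin.

Let $n=3$ or $4$. In the same way we may assume $k>0$ on the connected set $\{x_2=0\}\setminus\{0\}$. Start with $x_2(0)>0$ and $x_3(0)>0$. At a first zero of $x_2$ we would have $x_3>0$, and hence $\dot x_2>0$, which is impossible. So $x_3$ increases forever. ∎

**Example 1:** For $n\ge4$, consider
$$\mathrm dx_1=u\,\mathrm dt,\qquad\mathrm dx_i=x_{i-1}\,\mathrm dt\quad(2\le i\le n-1),\qquad\mathrm dx_n=x_{n-2}\,\mathrm dw .$$
This system is graded and regular. By Proposition 1 and Lemma 3, conclusion (iv) of Theorem 1 holds for it. It illustrates two points.

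**(I)** The component $x_n$ is a local martingale under every control. With square-integrable controls its mean is constant. The system is therefore neither mean-square stabilizable nor null controllable in the class considered in [16], and the pair $(A,B)$ is not even stabilizable.

**(II)** No stabilizing feedback can be certified by Theorem 1 or Theorem 3 of [27]. Both require a positive definite $V\in C^2(\mathbb R^n)$ with $\mathcal LV\le0$. This bounds the probability of reaching the unit sphere by $O(|x_0|^2)$. But optional stopping for $x_n$ shows that this probability is at least $|x_n(0)|$ for small $x_0$. Giving up smoothness at the origin, as in Lemma 1, is thus necessary.

**Remark 1:** The stabilizing mechanism is nevertheless the one identified in [27]. With $V=e^\phi$, the inequality $\mathcal L\phi<0$ reads $V\mathcal LV<\frac12|g\cdot\nabla V|^2$. This is the generalized inequality of [27] with $K(s)=s$.

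**Remark 2:** For $m=1$ and $n=2,3,4$, the equivalences of Theorem 1 still hold when the graded part is regular or elementary. This includes the generic case in which $d$ and $Cd$ are linearly independent. The remaining single-input systems in these three dimensions are not classified here.

**Remark 3:** The restriction to one Brownian motion is essential for a criterion of the form (2). The system $\mathrm dx_1=u\,\mathrm dw_1$, $\mathrm dx_2=u\,\mathrm dw_2$ satisfies the analogous rank condition. Under every control, its state is a time-changed planar Brownian motion, which does not hit the origin from $x_0\ne0$.

## 6. Conclusion

For linear Itô systems with one Brownian motion, the rank condition (2) characterizes finite-time stabilizability by continuous time-invariant feedback, except for single-input systems of dimension two, three or four. Counterexamples exist in each of these dimensions, and a controller with one state removes the exception. The feedbacks constructed here may oscillate rapidly in the state, and no estimate of their gains is claimed. Explicit designs, and the corresponding problem for several Brownian motions, are left for future work.
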